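\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta^\star}
\newcommand{\rd}[1]{\lfloor #1\rfloor_\beta}

\title{Outlier Robust Online Learning from a Bare Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to combine, in one pass, $T$ mini-batch estimates of which almost half may be arbitrarily wrong. Feng, Xu and Mannor do this with an online geometric median. Their bound contains an optimization error, and its constant diverges as the fraction $\gamma$ of bad mini-batches approaches $1/2$. We give a randomized filter with neither defect. If a strict majority of the estimates lie within an unknown distance $r$ of the target, its error is at most $(2+\sqrt5+\eps)r$, in any metric space and for any arrival order. At fixed $\eps$ and confidence it stores $O(\log T)$ estimates, or $O(\log\frac{2}{1-2\gamma})$ when $\gamma$ is known. Subsampling needs order $(1-2\gamma)^{-2}$. For filters that compare distances and return a stored estimate, we prove matching lower bounds: every constant below $2+\sqrt5$ requires $\Omega(T)$ stored estimates, and every constant below $5$ requires $\Omega(\log T/\log\log T)$. We apply the filter to principal component analysis, linear regression and the $1$-center problem with outliers.
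\end{abstract}

\section{Introduction}

A method for learning from a large and unreliable data source has two tasks: it must work without storing the data, and it must survive long corrupted stretches of the input. The online robust learning (ORL) framework of Feng, Xu and Mannor~\cite{fxm} separates them. A base learner turns each of $T$ mini-batches into an estimate $\theta_t$ of a parameter $\ts\in\mathbb R^p$. A filter then combines these estimates as they arrive.

The filter in~\cite{fxm} is stochastic gradient descent on the geometric median objective. For mini-batches of size $b$, the main result there (Proposition~1) states that, with probability $1-\delta$,
\begin{equation}\label{eq:old}
\|\widehat\theta_T-\ts\|\lesssim_{\delta,L,p,\gamma}\frac{\log\log T+1}{T}+\sqrt{\frac1b}+\lambda(\gamma)\sqrt p ,\qquad \gamma<\tfrac12 .
\end{equation}
Here $L$ is a sub-Gaussian parameter, and $\lambda(\gamma)$ measures the contamination that remains once the worst $\gamma T$ mini-batches are set aside. The last two terms come from the base learner. The first comes from the filter. Its analysis uses two regularity conditions and a known curvature constant, and its coefficient grows with the norm of the largest estimate, corrupted or not. The geometric median also multiplies the other terms by a factor of order $(1-2\gamma)^{-1/2}$~\cite{minsker}.

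This last factor is inherent in the geometric median (Section~\ref{sec:radius}), so better algorithms and summaries for the median~\cite{cardot,cwwz,ckp} do not remove it. The offline rule of Nemirovski and Yudin~\cite{ny}, developed by Hsu and Sabato~\cite{hs}, has factor $3$ for every $\gamma<1/2$, but it keeps all $T$ estimates. Applying it to a uniform subsample already removes the first term of~\eqref{eq:old} for fixed $\gamma$. However, a subsample needs order $\min\{T,(1-2\gamma)^{-2}\}$ elements merely to tell which of two values is in the majority. Streaming algorithms for clustering with outliers either relax the number of outliers~\cite{cop} or use memory proportional to it~\cite{mk}. The Boyer--Moore vote~\cite{bm} handles a majority of one with a single stored item, but only when the good items are identical. Its geometric analogues in~\cite{narayanan} revisit the data. Finally, the streaming estimators of~\cite{dkpp22,dkpp23} treat particular problems under identically distributed contamination. They can serve as base learners, but they do not cover adversarially placed bad mini-batches.

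In this work we replace the geometric median by an \emph{online majority filter} (OMF). It keeps a few randomly chosen estimates and records, for each, its distances to the estimates that follow. The key observation is that the part of the stream before the first good stored estimate contains few good estimates. Ignoring that part therefore preserves even the narrowest majority. Sampling decides only where counting begins, and the margin of the vote is never estimated from a sample.

Our contributions are as follows. First, OMF has error at most $2+\sqrt5+\eps$ times the median error of the mini-batch estimates. This gives~\eqref{eq:old} without its first term, without the factor $(1-2\gamma)^{-1/2}$, and without regularity or boundedness conditions. The number of stored estimates is logarithmic in $1/(1-2\gamma)$, an exponential improvement over subsampling. Secondly, we show that in general metric spaces $2+\sqrt5$ is the exact threshold for selecting an estimate with sublinear memory, and that our number of stored estimates is optimal up to a $\log\log$ factor. Since the offline rule has constant $3$, a single pass provably costs accuracy. Thirdly, we give a simpler Euclidean variant and three applications.

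\section{Preliminaries}

\subsection{Problem Set-up}
The parameter $\ts$ lies in a metric space $(\Theta,d)$. Mini-batches $\mathcal X_1,\dots,\mathcal X_T$ of size $b$ have fixed, unknown outlier fractions $\lambda_1,\dots,\lambda_T$. A base learner returns $\theta_t=\mathrm{RL}(\mathcal X_t)$. The estimates and their order are arbitrary, except that they do not depend on the coins of the filter.

For statistical statements we assume that, for every $\zeta\in(0,1)$,
\begin{equation}\label{eq:base}
\mathbb P\big(d(\theta_t,\ts)>\psi(\lambda_t,\zeta)\big)\le\zeta ,
\end{equation}
where $\psi\in[0,\infty]$ is nondecreasing in its first argument. The assumption of~\cite{fxm} is the Euclidean case with $\psi(\lambda,\zeta)=c_{\zeta,L}\big(b^{-1/2}+\frac{\lambda}{1-\lambda}\sqrt p\big)$.

Let $\lambda_{(1-\gamma)}$ be the $\lceil(1-\gamma)T\rceil$-th smallest outlier fraction, and put $\lambda(\gamma)=\lambda_{(1-\gamma)}/(1-\lambda_{(1-\gamma)})$. The rank is rounded down in~\cite{fxm}. We round up so that it is always a majority.

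\subsection{Majority Radius}\label{sec:radius}

\begin{definition}[Majority Radius]
For an integer $1\le M\le T$, let $r_M(\ts)$ be the $\lceil (T+M)/2\rceil$-th smallest of the numbers $d(\theta_t,\ts)$, $t\le T$.
\end{definition}

Thus $r_M(\ts)$ is the least radius at which the estimates inside the ball outnumber those outside by at least $M$. In particular, $r_1(\ts)$ is the median error. A strict majority is necessary for any guarantee, since an even split between two distant points does not identify the target.

The geometric median is not within a constant multiple of $r_1(\ts)$. Let $\ts=0\in\mathbb R^2$. Divide $(1-\gamma)T$ estimates equally between $(0,r)$ and $(0,-r)$, and put the others far along the first axis. The geometric median $(x,0)$ satisfies $(1-\gamma)x/\sqrt{x^2+r^2}=\gamma$, so $x=r\gamma/\sqrt{1-2\gamma}$. For a majority of one, this is of order $r\sqrt T$.

\section{Online Majority Filtering}\label{sec:alg}

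The filter takes $\eps,\delta\in(0,1/2]$ and an integer margin $M\ge1$. The choice $M=1$ needs no prior knowledge. Put
\[
\varphi=\frac{1+\sqrt5}{2},\quad \beta=1+\eps,\quad \ell=\Big\lceil\ln\frac4\delta\Big\rceil,\quad h=3\ell,\quad W=\Big\lceil\log_\beta\frac6\eps\Big\rceil+3 .
\]
We will use $\varphi^2=\varphi+1$ and $2\varphi+1=2+\sqrt5$. Let $\pi_1=1$, and let $\pi_s=\min\{1,4\ell/(s-1)\}$ for $s>1$.

It is convenient to start the clock at $M$. We write $x_{t+M-1}=\theta_t$ and denote the current index by $n$. Let $\rd y$ be $y$ rounded down to an integer power of $\beta$, with $\rd0=0$. Points $x$ with the same value of $\rd{d(x_a,x)}$ form a \emph{shell} around $x_a$.

OMF stores two kinds of indices, together with their estimates. Index $s$ becomes an \emph{anchor} with probability $\pi_s$. Each anchor $a$ also keeps a small set $H_a$ of later indices, its \emph{helpers}.

Every stored index $u$ has a table summarizing the distances $d(x_u,x_s)$, $u\le s\le n$. For real $k>0$ the table returns a number $\rho(u,k)$, which stands in for the least radius around $x_u$ that contains $k$ of these points. Lemma~\ref{lem:table} constructs the table and states the two properties we need. For an anchor $a$, put
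\[
k_a=\frac{n-a+1}{2},\qquad \rho_a=\rho(a,k_a).
\]

A \emph{candidate} is a pair $(u,a)$, where $a$ is an anchor and $u\in\{a\}\cup H_a$. Its \emph{cost} is $\rho(u,k_a)$. It is \emph{safe} if
\begin{equation}\label{eq:safe}
\min\{d(x_u,x_j),\ \rho(u,n/2)\}\le\beta^2\varphi\,\rho_j\qquad\text{for every anchor } j<a .
\end{equation}
Candidates of the first anchor are always safe. Algorithm~\ref{alg:omf} gives the whole procedure. All its coins are independent.

\begin{algorithm}[t]
\caption{The Online Majority Filter}\label{alg:omf}
\begin{algorithmic}
\STATE \textbf{Input}: mini-batches $\mathcal X_1,\mathcal X_2,\dots$ and parameters $\eps,\delta,M$.
\FOR{$n=M,M+1,\dots$}
\STATE Compute $x_n=\mathrm{RL}(\mathcal X_{n-M+1})$.
\FOR{each anchor $a<n$}
\STATE With probability $\pi_a$, \emph{mark} $n$ for $a$.
\STATE If $n$ is marked for $a$ and its shell around $x_a$ holds fewer than $h$ members of $H_a$, add $n$ to $H_a$.
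\STATE If $|H_a|>h(W+1)$, delete one member from the outermost occupied shell.
\ENDFOR
\STATE With probability $\pi_n$, make $n$ an anchor and set $H_n=\emptyset$.
\STATE For each stored index $u\le n$, insert $d(x_u,x_n)$ into the table of $u$.
\ENDFOR
\STATE \textbf{Output} (after any number $T$ of mini-batches): $\widehat\theta_T=x_u$ for a safe candidate $(u,a)$ of least cost, or $x_n$ if there is no anchor.
\end{algorithmic}
\end{algorithm}

To see the idea of the output rule, let $g$ be the first anchor that is a good estimate. For $a\le g$, the good estimates are still a majority from time $a$ on, so a small cost certifies accuracy. For $a>g$ the cost may mislead, but then~\eqref{eq:safe} has been checked against $j=g$. The helpers ensure that some candidate is both cheap and safe.

Several ingredients have classical sources. The sampling rates are those of reservoir sampling~\cite{vitter}, and counting from a sampled position onward appears in~\cite{ams}. Testing a candidate against all earlier ones is in the spirit of Lepski's method~\cite{lepski}. The table combines merge-and-reduce~\cite{bs} with the geometrically spaced ranks of biased quantile summaries~\cite{zw}. A golden-ratio balance also yields $2+\sqrt5$ in the different problem of metric voting~\cite{mw}.

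\section{Performance Guarantees}

Our main theorem makes no statistical assumption.

\begin{theorem}\label{thm:main}
For every metric space, every $T\ge M$ and all $\theta_1,\dots,\theta_T,\ts\in\Theta$, the following hold with probability at least $1-\delta$. The output of Algorithm~\ref{alg:omf} satisfies
\[
d(\widehat\theta_T,\ts)\le C_\eps\, r_M(\ts),\qquad C_\eps=(1+\eps)^3(2+\sqrt5),
\]
and the number of estimates stored at any time up to $T$ is
\[
O\Big(\frac{\log(1/\eps)}{\eps}\,\log^2\frac1\delta\,\log\frac{2T}{M}\Big).
\]
Each stored estimate carries a table of $O(\eps^{-1}\log(1/\eps)\log^4(2T))$ integers.
\end{theorem}

Neither count depends on the size of the outliers or on the range of the distances. An update evaluates one distance per stored estimate. The filter does not use $T$, and replacing $\delta$ by $\delta/T$ makes the guarantee hold at all times from $M$ to $T$ at once.

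The next statement is the direct replacement for~\eqref{eq:old}.

\begin{corollary}\label{cor:stat}
Assume~\eqref{eq:base}. Let $\gamma\in[0,1/2)$, $1\le M\le\lceil(1-2\gamma)T/2\rceil$ and $\zeta=\delta(1-2\gamma)/4$. With probability at least $1-2\delta$,
\[
d(\widehat\theta_T,\ts)\le C_\eps\,\psi(\lambda_{(1-\gamma)},\zeta).
\]
In the setting of~\cite{fxm} this reads
\[
\|\widehat\theta_T-\ts\|\le C_\eps\,c_{\zeta,L}\Big(\sqrt{1/b}+\lambda(\gamma)\sqrt p\Big).
\]
If the estimates are independent, the same bounds hold with $\zeta=(1-2\gamma)/8$ and probability at least $1-\delta-e^{-(1-2\gamma)T/24}$.
\end{corollary}

The margin $1-2\gamma$ now enters the constant only through the confidence level required of the base learner. With $M=1$, the same run of the filter serves every $\gamma$. With the largest allowed $M$ and fixed $\eps,\delta$, it stores $O(\log\frac{2}{1-2\gamma})$ estimates. For fixed $\gamma$ this is a constant number, as in~\cite{fxm}.

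For the lower bounds we use the distance-oracle model of metric streaming, as in~\cite{guha}. A \emph{selection filter of capacity $m$} retains at most $m$ estimates between arrivals. It learns about estimates only through the distances among those retained and the one arriving, and it outputs a retained estimate. It may use randomness, unlimited computation and unlimited additional memory. OMF is such a filter. Its memory bound becomes a hard cap if it stops opening anchors at the bound established in the proof.

\begin{theorem}\label{thm:lower}
Let $T\ge4M$. Suppose a selection filter of capacity $m$ satisfies $d(\widehat\theta_T,\ts)\le C\,r_M(\ts)$ with probability at least $3/4$, for every metric space, every sequence and every $\ts$.
\begin{enumerate}
\item[(a)] If $C<2+\sqrt5$, then $m\ge\frac12\lfloor T/(4M)\rfloor$.
\item[(b)] If $C<5$, then $12\,(100m)^{100m}>T/M$. Hence $m=\Omega\big(\frac{\log(T/M)}{\log\log(T/M)}\big)$ as $T/M\to\infty$.
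\end{enumerate}
\end{theorem}

For a bare majority, the necessary capacity therefore drops from $\Omega(T)$ to $(\log T)^{1-o(1)}$ exactly when $C$ passes $2+\sqrt5\approx4.236$.

Theorem~\ref{thm:lower} does not cover filters that average estimates in Euclidean space. There the anchors alone suffice, and the constant can be lowered to about $3.83$.

\begin{proposition}\label{prop:euclid}
Let $\Theta$ be Euclidean, and run Algorithm~\ref{alg:omf} without helpers. For each anchor $a$ put
\[
s_a=\max\Big\{\beta\rho_a,\ \max_{\text{anchors }j<a}\big(\|x_j-x_a\|-\beta\rho_j\big)\Big\}.
\]
Let $\widehat\theta_T$ minimize $\max_a(\|\theta-x_a\|^2-2s_a^2)$ over the convex hull of the anchors. With probability at least $1-\delta$, this filter stores $O(\log(1/\delta)\log(2T/M))$ estimates and
\[
\|\widehat\theta_T-\ts\|\le(1+\eps)(1+2\sqrt2)\,r_M(\ts).
\]
\end{proposition}

\section{Application Examples}

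In the first two examples, $\gamma$, $M$ and $\zeta=\delta(1-2\gamma)/4$ are as in Corollary~\ref{cor:stat}.

\subsection{Online Robust PCA}
Let $P^\star$ project onto the top $D$ eigenvectors of a covariance matrix $\Sigma$, and let $\Delta>0$ be the gap after the $D$-th eigenvalue. On mini-batch $t$, compute a symmetric estimate $\widehat\Sigma_t$, and let $\theta_t$ project onto its top $D$ eigenvectors. OMF needs only a metric, so we run it on these projectors with the operator norm. Each stored estimate is a $p\times D$ basis, whereas the filter of~\cite{fxm} maintains a $p\times p$ matrix.

\begin{corollary}\label{cor:pca}
Suppose the $\widehat\Sigma_t$ satisfy~\eqref{eq:base} in operator norm, with target $\Sigma$ and bound $\psi_0$. With probability at least $1-2\delta$,
\[
\|\widehat\theta_T-P^\star\|_{\rm op}\le\frac{2C_\eps}{\Delta}\,\psi_0(\lambda_{(1-\gamma)},\zeta).
\]
In particular, suppose a strict majority of the mini-batches are clean samples from $\mathcal N(0,\Sigma)$, and $b\ge p+\ln(8T/\delta)$. With $M=1$ and sample covariances, the error is $O\big(\frac{\|\Sigma\|_{\rm op}}{\Delta}\sqrt{(p+\ln(8T/\delta))/b}\,\big)$.
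\end{corollary}

\subsection{Online Robust Linear Regression}
Consider $y=\langle\ts,\mathbf x\rangle+\text{noise}$, with noise level $\sigma_e$. Theorem~2 of~\cite{fxm} uses a base regressor with a bound of the form
\[
\psi(\lambda,\zeta)=c\sqrt{\|\ts\|^2+\sigma_e^2}\,\Big(\sqrt{\frac{p\log(1/\zeta)}{b}}+\frac{\lambda}{1-\lambda}\sqrt p\,\log\frac1\zeta\Big).
\]
For any such regressor, Corollary~\ref{cor:stat} gives error at most $C_\eps\psi(\lambda_{(1-\gamma)},\zeta)$ with probability $1-2\delta$. There is no optimization term, and the regressors computed on corrupted mini-batches need not be bounded.

\subsection{One-Center Clustering with Outliers}
Here the task is to find a small ball that covers all but $z$ of $T$ streamed points.

\begin{corollary}\label{cor:center}
Let $z<T/2$ and $M=T-2z$. Suppose some ball of radius $r$ covers all but $z$ points. With probability at least $1-\delta$, so does the ball of radius $(C_\eps+1)r$ around $\widehat\theta_T$.
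\end{corollary}

The number of outliers is not relaxed, yet only $O(\log\frac{2T}{T-2z})$ points are stored for fixed $\eps,\delta$. The filter returns the center and does not estimate the radius.

\section{Proofs}

\subsection{Technical Lemmas}

\begin{lemma}[Chernoff's Inequality]\label{lem:chernoff}
If $X$ is a sum of independent Bernoulli variables and $\mathbb EX\le\mu$, then $\mathbb P(X\ge2\mu)\le e^{-\mu/3}$ and $\mathbb P(X\ge3\mu)\le e^{-\mu}$.
\end{lemma}

\begin{lemma}[Adding a Center]\label{lem:extend}
Let $r>0$, and let $K$ be a nonempty set of diameter at most $2r$ in a finite metric space. Adding a point $\ts$ with $d(\ts,x)=r+d(x,K)$ gives a metric space.
\end{lemma}
\begin{proof}
The new triangle inequalities are $|d(x,K)-d(y,K)|\le d(x,y)$ and $d(x,y)\le d(x,K)+2r+d(y,K)$. Both hold.
\end{proof}

\begin{lemma}[Distance Table]\label{lem:table}
There is a deterministic one-pass table of $O(W\log^4(2T))$ integers that reads at most $T$ nonnegative reals and, for any real $k>0$, returns $\rho(k)\in[0,\infty]$ with the following properties.
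\begin{enumerate}
\item[(i)] If at least $k$ inputs are at most $R$, then $\rho(k)\le R$.
\item[(ii)] If $\mu,r\ge0$ and fewer than $k$ inputs lie outside $[\mu-r,\mu+r]$, then $\mu\le\beta(\rho(k)+r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X$ be the multiset of inputs after applying $\rd{\cdot}$. For a multiset $Z$, let $G_Z(v)$ count its elements that are at least $v$. Below, $v$ ranges over the integer powers of $\beta$. We maintain a multiset $Y$, obtained by lowering elements of $X$, such that
\begin{equation}\label{eq:tail}
G_Y(v)\ge G_X(v)-G_X(\beta^Wv)\qquad\text{for all }v .
\end{equation}

\emph{One compression.} Let $0<\xi\le1$, and let $Z$ consist of zeros and powers of $\beta$. Sort $Z$ in decreasing order. Call the elements of rank $\lceil(1+\xi)^j\rceil$, $j\ge0$, pivots. Let $\Gamma$ contain $0$ and all numbers $y\beta^{-w}$, where $y$ is a pivot and $w\in\{0,\dots,W\}$. Round each element of $Z$ down to $\Gamma$, obtaining $Z'$. We claim that
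\begin{equation}\label{eq:compress}
G_Z(v)-G_{Z'}(v)\le\xi\,G_Z(\beta^Wv).
\end{equation}
The left side vanishes if $v\in\Gamma$ or $G_Z(v)=0$. Otherwise take the largest $j$ with $(1+\xi)^j\le G_Z(v)$, and let $y$ be the corresponding pivot. Then $y\ge v$ and $G_Z(v)\le(1+\xi)G_Z(y)$. Since $v\notin\Gamma$, we have $y>\beta^Wv$. Since $y\in\Gamma$, we have $G_{Z'}(v)\ge G_Z(y)$. The left side of~\eqref{eq:compress} is thus at most $\xi G_Z(y)\le\xi G_Z(\beta^Wv)$.

\emph{The table.} Each rounded input starts as a block of level $0$. Whenever two blocks have level $i-1$, replace them by their union, compressed with $\xi_i=1/(i(i+1))$, as a block of level $i$. Such a block has $2^i$ elements and $O(Wi^3)$ distinct values. We store their exponents and multiplicities. Summing over levels gives the size bound.

Let $Y$ be the union of the current blocks. Compressions at one level act on disjoint sets of inputs, and values only decrease. By~\eqref{eq:compress}, level $i$ reduces the count at $v$ by at most $\xi_iG_X(\beta^Wv)$ in total. Since $\sum_i\xi_i=1$, this proves~\eqref{eq:tail}.

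\emph{Queries.} Let $\rho(k)$ be the least $R$ such that at least $k$ elements of $Y$ are at most $R$, or $\infty$ if there is none. Property~(i) holds because values were only lowered.

For~(ii) we may assume $\mu>\beta r$, that is, $\mu-r>\eps r$. Put $v=\rd{\mu-r}$. Then
\[
\mu+r\le\frac3\eps(\mu-r)<\frac{3\beta}{\eps}v\le\beta^Wv .
\]
So every input in $[\mu-r,\mu+r]$ is counted on the right side of~\eqref{eq:tail}. Fewer than $k$ elements of $Y$ are therefore below $v$, and $\rho(k)\ge v>(\mu-r)/\beta$.
\end{proof}

\subsection{Proofs of Main Results on OMF}

Let $n=T+M-1$ and $r=r_M(\ts)$. Call $s\in[M,n]$ \emph{good} if $d(x_s,\ts)\le r$, and \emph{bad} otherwise. The set $K$ of good indices satisfies $|K|\ge(T+M)/2>n/2$.

For every stored $u$ and good $s$, the distance $d(x_u,x_s)$ is within $r$ of $d(x_u,\ts)$. Lemma~\ref{lem:table}(ii) therefore gives
\begin{equation}\label{eq:cert}
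d(x_u,\ts)\le\beta\big(\rho(u,k)+r\big)\quad\text{whenever fewer than $k$ indices in $[u,n]$ are bad.}
\end{equation}
In particular, this always applies with $k=n/2$.

\subsubsection{The First Good Anchor}

\begin{lemma}\label{lem:anchor}
There is an event $\mathcal E$, determined by the set of anchors, with $\mathbb P(\mathcal E)\ge1-e^{-\ell}$, on which the following hold. There is a good anchor, and the first one, $g$, has $\rho_g\le2r$. For every anchor $a\le g$,
\begin{align}
|K\cap[a,n]|&>\frac n2-\frac{a-1}{4}\ \ge\ k_a,\label{eq:suffix}\\
d(x_u,\ts)&\le\beta\big(\rho(u,k_a)+r\big)\qquad\text{for every stored }u\ge a.\label{eq:early}
\end{align}
\end{lemma}
\begin{proof}
Let $\tau$ be the least index with $|K\cap[1,\tau]|>\tau/4$. It exists because $n$ qualifies, and it does not depend on the coins. Let $\mathcal E$ be the event that $K\cap[1,\tau]$ contains an anchor. Each element of this set is an anchor with probability at least $\min\{1,4\ell/\tau\}$, so $\mathbb P(\mathcal E)\ge1-e^{-\ell}$.

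On $\mathcal E$ we have $g\le\tau$. For $a\le g$, minimality of $\tau$ gives $|K\cap[1,a-1]|\le(a-1)/4$, and~\eqref{eq:suffix} follows. The interval $[a,n]$ has $2k_a$ elements, so fewer than $k_a$ of them are bad. Now~\eqref{eq:early} follows from~\eqref{eq:cert}. Finally, all good points are within $2r$ of $x_g$, so~\eqref{eq:suffix} and Lemma~\ref{lem:table}(i) give $\rho_g\le2r$.
\end{proof}

\subsubsection{Existence of a Cheap Safe Candidate}

\begin{lemma}\label{lem:exists}
Condition on any set of anchors for which $\mathcal E$ holds. With probability at least $1-2e^{-\ell}$, some safe candidate has cost at most $2\varphi r$.
\end{lemma}
\begin{proof}
Let $a$ be the first anchor with $\rho_a\le2\varphi r$. Then $a\le g$. The tables are deterministic, so the conditioning fixes $a$ and leaves the marks for $a$ independent.

Every anchor $j<a$ has $\rho_j>2\varphi r$. By~\eqref{eq:early} it also has $d(x_j,\ts)\le\beta(\rho_j+r)$. Hence any $x_u$ within $\beta r$ of $\ts$ satisfies
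\[
d(x_u,x_j)\le\beta(\rho_j+2r)\le\beta(1+1/\varphi)\rho_j=\beta\varphi\rho_j .
\]
This shows that
\begin{equation}\label{eq:near}
\text{every candidate $(u,a)$ with $d(x_u,\ts)\le\beta r$ is safe.}
\end{equation}
Put $R=2\beta^2\varphi^2r$ and $B=\{s\in[a,n]:d(x_a,x_s)\le R\}$. There are three cases.

\emph{Case 1: $d(x_a,\ts)\le\beta r$.} The candidate $(a,a)$ is safe by~\eqref{eq:near}, and its cost is $\rho_a\le2\varphi r$. By~\eqref{eq:early}, this case always occurs when $r=0$.

\emph{Case 2: $|B|\ge n/2$.} Lemma~\ref{lem:table}(i) gives $\rho(a,n/2)\le R\le\beta^2\varphi\rho_j$ for every anchor $j<a$. Again $(a,a)$ is safe.

\emph{Case 3: neither holds.} Now $a$ is bad and $r>0$. By~\eqref{eq:early} and the failure of Case~1, every good $s$ satisfies
\begin{equation}\label{eq:annulus}
\eps r<d(x_a,x_s)\le\beta(2\varphi r+r)+r\le2\beta\varphi^2r=R/\beta .
\end{equation}
So the good points occupy at most $\log_\beta(2\beta\varphi^2/\eps)+2\le W$ shells around $x_a$, and $K\cap[a,n]\subseteq B$.

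Put $\nu=(a-1)/4$. Since $|B|<n/2$, inequality~\eqref{eq:suffix} shows that $B$ has fewer than $\nu$ bad indices. In particular $\nu>0$ and $\pi_a=\min\{1,\ell/\nu\}$. Also, more than $n/2-\nu\ge\nu$ good indices follow $a$. Each of the following events thus fails with probability at most $e^{-\ell}$, the second by Lemma~\ref{lem:chernoff}:
\begin{itemize}
\item one of the first $\lfloor\nu\rfloor+1$ good indices after $a$ is marked for $a$;
\item fewer than $h=3\ell$ bad indices of $B$ are marked for $a$.
\end{itemize}
Assume both, and let $u$ be the first good index marked for $a$. We show that $u$ enters $H_a$ and stays there. By~\eqref{eq:annulus}, every index after $a$ that lies in the shell of $x_u$, or in a shell closer to $x_a$, belongs to $B$.

When $u$ arrives, the helpers already in its shell are marked bad indices of $B$. There are fewer than $h$ of them, so $u$ is admitted. If $u$ were ever deleted, its shell would be the outermost one, and all $h(W+1)+1$ helpers present would belong to $B$. At most $hW$ of them are good, because each shell holds at most $h$ helpers. Fewer than $h$ are bad. This is a contradiction.

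Hence $(u,a)$ is a candidate at time $n$, and it is safe by~\eqref{eq:near}. At most $\nu$ good indices lie in $[a,u-1]$, so~\eqref{eq:suffix} gives
\[
|K\cap[u,n]|>n/2-2\nu=k_a .
\]
These points are all within $2r$ of $x_u$. By Lemma~\ref{lem:table}(i), the cost of $(u,a)$ is at most $2r$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Assume $\mathcal E$ and the conclusion of Lemma~\ref{lem:exists}. Let $(u,a)$ be the selected candidate. It is safe and has cost at most $2\varphi r$.

If $a\le g$, then~\eqref{eq:early} gives $d(x_u,\ts)\le\beta(2\varphi+1)r$.

If $a>g$, apply~\eqref{eq:safe} with $j=g$ and use $\rho_g\le2r$. Either $d(x_u,x_g)\le2\beta^2\varphi r$ or $\rho(u,n/2)\le2\beta^2\varphi r$. Use the triangle inequality in the first case, and~\eqref{eq:cert} with $k=n/2$ in the second. Both give
\[
d(x_u,\ts)\le\beta^3(2\varphi+1)r=C_\eps r .
\]

The expected number of anchors is
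\[
\sum_{s=M}^n\pi_s\le1+4\ell\sum_{s=M}^{n-1}\frac1s\le A:=5\ell\Big(1+\ln\frac{2T}{M}\Big).
\]
By Lemma~\ref{lem:chernoff}, there are at most $3A$ anchors except with probability $e^{-A}\le e^{-\ell}$. Each retains at most $h(W+1)$ helpers, and $W=O(\eps^{-1}\log(1/\eps))$. Together with Lemma~\ref{lem:table}, this gives the memory bounds. The total failure probability is at most $4e^{-\ell}\le\delta$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:stat}}
\begin{proof}
Put $R=\psi(\lambda_{(1-\gamma)},\zeta)$. Among the $\lceil(1-\gamma)T\rceil$ least contaminated mini-batches, let $F$ count those with $d(\theta_t,\ts)>R$. Then $\mathbb EF\le\zeta T$.

Consider the event $F>(1-2\gamma)T/4$. For the first choice of $\zeta$, Markov's inequality bounds its probability by $\delta$. For independent estimates and the second choice, Lemma~\ref{lem:chernoff} bounds it by $e^{-(1-2\gamma)T/24}$.

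Outside this event, the estimates within $R$ of $\ts$ outnumber the others by at least $(1-2\gamma)T-2F\ge(1-2\gamma)T/2$. The excess is an integer, so it is at least $M$. Thus $r_M(\ts)\le R$. Apply Theorem~\ref{thm:main} conditionally on the estimates.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:euclid}}
\begin{proof}
For anchors $j<a$ we have $\|x_j-x_a\|\le\beta\rho_j+s_a\le s_j+s_a$. We use the classical argument that pairwise intersecting Euclidean balls share a point after dilation by $\sqrt2$ (see~\cite{grunbaum}). For a probability vector $w$ on the anchors and $\bar x=\sum_aw_ax_a$,
\[
\sum_aw_a\|\bar x-x_a\|^2=\frac12\sum_{j,a}w_jw_a\|x_j-x_a\|^2\le\sum_{j,a}w_jw_a(s_j^2+s_a^2)=2\sum_aw_as_a^2 .
\]
The function $\sum_aw_a(\|\theta-x_a\|^2-2s_a^2)$ is convex in $\theta$ and linear in $w$, and both variables range over compact convex sets. The minimax theorem gives $\|\widehat\theta_T-x_a\|\le\sqrt2\,s_a$ for every anchor $a$.

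On $\mathcal E$ we have $\rho_g\le2r$, and~\eqref{eq:early} gives $\|x_j-x_g\|\le\beta\rho_j+2\beta r$ for anchors $j<g$. Hence $s_g\le2\beta r$ and $\|\widehat\theta_T-\ts\|\le2\sqrt2\beta r+r$. The number of anchors was bounded in the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proofs of the Lower Bounds}

Put $q=\lceil(T+M)/2\rceil$ and $M'=2q-T$. Then $M\le M'\le2M$ and $T/2<q<T$. In each instance below we specify a set $K$ of at least $q$ estimates with diameter at most $2r$. We add the target by Lemma~\ref{lem:extend}, so $r_M(\ts)\le r$. The filter is run on the different instances with the same coins.

\subsubsection{Proof of Theorem~\ref{thm:lower}(a)}
\begin{proof}
Divide the first $q$ estimates into $J=\lfloor q/M'\rfloor$ groups, each of size at least $M'$. Group $i$ consists of copies of a point $y_i$, and $d(y_i,y_{i'})=2$ for $i\ne i'$. The last $T-q$ estimates are copies of a point $y$. Draw $j$ uniformly from $\{1,\dots,J\}$.

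\emph{Instance 0.} Set $d(y,y_i)=2\varphi$ for all $i$. Let $K$ be the first $q$ estimates, and let $r=1$. The output $y$ has error $(1+2\varphi)r$.

\emph{Instance 1.} Change only $d(y,y_j)$, to $2/\varphi$. This is still a metric because $2\varphi=2+2/\varphi$. Let $K$ consist of the copies of $y$ and $y_j$, so $|K|\ge T-q+M'=q$, and let $r=1/\varphi$. An output $y_i$ with $i\ne j$ has error $r+2=(1+2\varphi)r$.

The first $q$ steps of the two runs agree and do not depend on $j$. With probability at least $1-m/J$, no copy of $y_j$ is retained after step $q$. The runs then agree to the end and return the same index, so at least one of them fails. Each fails with probability at most $1/4$. Hence $1-m/J\le1/2$, and $m\ge J/2\ge\frac12\lfloor T/(4M)\rfloor$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}(b)}
\begin{proof}
Put $J=100m$ and suppose that $T\ge12MJ^J$. Then $q\ge3M'J^J$.

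The estimates will be the distinct vertices of a graph. Adjacent vertices are at distance $2$ and all other pairs are at distance $4$, which always defines a metric. We take $K$ to be a clique and $r=1$. An output that is neither in $K$ nor adjacent to a vertex of $K$ has error $5$, and so fails.

The stream begins with blocks $A_1,\dots,A_J$ of sizes $|A_i|=M'J^i$. Their total size is at most $2M'J^J$. Draw $j$ uniformly from $\{1,\dots,J\}$, and write $A_{<j}$, $A_{\ge j}$, $A_{>j}$ for the corresponding unions. Two more blocks follow, first $Z$ and then $Y$, with
\[
|Z|=q-|A_{\ge j}|,\qquad |Y|=q-f,\qquad f=M'+|A_{<j}|\le2M'J^{j-1}.
\]
The total length is $2q-M'=T$. Since $|Z|\ge M'J^J$, both $f/|A_j|$ and $f/|Z|$ are at most $2/J$.

\emph{Instance 0.} Make each of $A_1\cup\dots\cup A_J$, $A_{\ge j}\cup Z$ and $Y$ a clique, and add no other edges. Take $K=A_{\ge j}\cup Z$. Every output in $Y$ fails.

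\emph{Instance 1.} Start from Instance~0 and draw a uniform $f$-element subset $U\subseteq A_j$. Join $U$ to all of $Y$, and delete the edges between $U$ and $A_{>j}\cup Z$. Take $K=U\cup Y$. Every output in $A_{>j}\cup Z$ fails.

\emph{Instance 2.} Start from Instance~0 and draw a uniform $f$-element subset $U'\subseteq Z$. Join $U'$ to all of $Y$, and take $K=U'\cup Y$. Every output in $A_{<j}$ fails.

Instance~1 changes only the distances between $U$ and vertices that arrive after $A_j$. Its run can differ from run~0 only if run~0 retains a vertex of $U$ at the end of $A_j$. Given $j$, run~0 is independent of $U$, so this has probability at most $2m/J$. In the same way, run~2 differs from run~0 with probability at most $2m/J$.

Run~0 does not depend on $j$ until the end of $A_J$. At that time it retains a vertex of $A_j$ with probability at most $m/J$.

Thus, with probability at least $1-5m/J=0.95$, all three runs return the same index, and this index lies outside $A_j$. At least one run then fails. But the three failure probabilities sum to at most $3/4$, a contradiction.
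\end{proof}

\subsection{Proofs of Application Examples}

\begin{proof}[Proof of Corollary~\ref{cor:pca}]
Put $E=\|\widehat\Sigma_t-\Sigma\|_{\rm op}$. If $E<\Delta/2$, the Davis--Kahan theorem~\cite{dk} and Weyl's inequality give $\|\theta_t-P^\star\|_{\rm op}\le E/(\Delta-E)\le2E/\Delta$. If $E\ge\Delta/2$, the same final bound holds because two orthogonal projectors are at distance at most $1$. So~\eqref{eq:base} holds with $\psi=2\psi_0/\Delta$, and Corollary~\ref{cor:stat} applies.

For a clean Gaussian mini-batch with $b\ge p+\ln(2/\zeta)$, the sample covariance satisfies $E\le c\|\Sigma\|_{\rm op}\sqrt{(p+\ln(2/\zeta))/b}$ with probability at least $1-\zeta$, where $c$ is absolute~\cite[Theorem~4.6.1]{vershynin}. Use this as $\psi_0(0,\zeta)$, and set $\psi_0=\infty$ in all other cases. Take $\gamma=\frac12-\frac1{2T}$. Then $\lambda_{(1-\gamma)}=0$ and $\zeta=\delta/(4T)$.
\end{proof}

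\begin{proof}[Proof of Corollary~\ref{cor:center}]
Let $\ts$ be the center of the given ball. Since $(T+M)/2=T-z$, we have $r_M(\ts)\le r$. Apply Theorem~\ref{thm:main} and the triangle inequality.
\end{proof}

\section{Conclusions}

A one-pass filter can match the median error of its mini-batch estimates up to an absolute constant, even when the good estimates lead by a single vote, while storing logarithmically many of them. For selection in general metric spaces the threshold constant is $2+\sqrt5$, and for constants between this threshold and $5$ our number of stored estimates is optimal up to a $\log\log$ factor. We have not determined the best Euclidean constant, or the memory needed for constants of $5$ and above. Our guarantees also do not cover adversaries who observe the coins of the filter.

\begin{thebibliography}{99}\small
\bibitem{ams} N.~Alon, Y.~Matias and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.} 58, 1999.
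\bibitem{bs} J.~L.~Bentley and J.~B.~Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{J. Algorithms} 1, 1980.
\bibitem{bm} R.~S.~Boyer and J~S.~Moore. MJRTY: A fast majority vote algorithm. In \emph{Automated Reasoning: Essays in Honor of Woody Bledsoe}, 1991.
\bibitem{cardot} H.~Cardot, P.~C\'enac and P.-A.~Zitt. Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm. \emph{Bernoulli} 19, 2013.
\bibitem{ckp} A.~Carmel, R.~Krauthgamer and N.~Petruschka. Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348, 2026.
\bibitem{cop} M.~Charikar, L.~O'Callaghan and R.~Panigrahy. Better streaming algorithms for clustering problems. \emph{STOC}, 2003.
\bibitem{cwwz} V.~Cohen-Addad, L.~Wang, D.~P.~Woodruff and S.~Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229, 2025.
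\bibitem{dk} C.~Davis and W.~M.~Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1970.
\bibitem{dkpp22} I.~Diakonikolas, D.~M.~Kane, A.~Pensia and T.~Pittas. Streaming algorithms for high-dimensional robust statistics. arXiv:2204.12399, 2022.
\bibitem{dkpp23} I.~Diakonikolas, D.~M.~Kane, A.~Pensia and T.~Pittas. Nearly-linear time and streaming algorithms for outlier-robust PCA. arXiv:2305.02544, 2023.
\bibitem{fxm} J.~Feng, H.~Xu and S.~Mannor. Outlier robust online learning. arXiv:1701.00251, 2017.
\bibitem{grunbaum} B.~Gr\"unbaum. Some applications of expansion constants. \emph{Pacific J. Math.} 10, 1960.
\bibitem{guha} S.~Guha. Tight results for clustering and summarizing data streams. \emph{ICDT}, 2009.
\bibitem{hs} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17, 2016.
\bibitem{lepski} O.~V.~Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1991.
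\bibitem{mk} R.~M.~McCutchen and S.~Khuller. Streaming algorithms for $k$-center clustering with outliers and with anonymity. \emph{APPROX}, 2008.
\bibitem{minsker} S.~Minsker. Geometric median and robust estimation in Banach spaces. \emph{Bernoulli} 21, 2015.
\bibitem{mw} K.~Munagala and K.~Wang. Improved metric distortion for deterministic social choice rules. \emph{EC}, 2019.
\bibitem{narayanan} S.~Narayanan. Deterministic $O(1)$-approximation algorithms to 1-center clustering with outliers. arXiv:1806.07356, 2018.
\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{vitter} J.~S.~Vitter. Random sampling with a reservoir. \emph{ACM Trans. Math. Softw.} 11, 1985.
\bibitem{zw} Q.~Zhang and W.~Wang. An efficient algorithm for approximate biased quantile computation in data streams. \emph{CIKM}, 2007.
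\end{thebibliography}

\end{document}
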